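\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{^\dagger}
\newcommand{\qf}[2]{\langle #1|#2|#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SN}{SN}
\DeclareMathOperator{\ran}{ran}

\title{Separability and Schmidt number from the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

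\begin{document}
\maketitle

\begin{abstract}
We ask how entangled a state on $\CC^d\ox\CC^d$ is when only its eigenvalues are given. For Haar-random eigenvectors we answer this for every spectrum, up to universal constant factors. If $\Delta$ is the infidelity between the state and the maximally mixed state, then with probability $1-O(e^{-cd})$ the Schmidt number is $\Theta(1+d\Delta)$, and the state is separable if $\Delta\le c/d$. Singular states and states with large eigenvalues are included.

We also treat worst-case eigenvectors. For an explicit function $K$ of the spectrum, the largest possible Schmidt number is $\Omega(K)$ and $O(K\log 2K)$. It is $\Theta(K)$ when the smallest eigenvalue is $\Omega(1/d^2)$. As a consequence, absolutely PPT states have Schmidt number bounded by a constant independent of $d$.
\end{abstract}

\section{Introduction}

The \emph{Schmidt number} $\SN(\rho)$ of a state $\rho$ on $\CC^d\ox\CC^d$ is the least $k$ for which $\rho$ is a mixture of pure states of Schmidt rank at most $k$~\cite{TH00}. It is the dimension of the entanglement that two parties need in order to prepare $\rho$, and the states of Schmidt number one are the \emph{separable} states. Unlike the eigenvalues of $\rho$, it is hard to compute. This work concerns the following question.
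\begin{quote}
Given the spectrum of $\rho$, what is the Schmidt number of $U\rho U\dg$ for a Haar-random unitary $U$, and how large can it be for an arbitrary $U$?
\end{quote}

One instance of the question arises in property testing. B\u{a}descu and O'Donnell~\cite{BO19} obtain their lower bound for separability testing from states with random eigenvectors and eigenvalues $(1\pm2\varepsilon)/d^2$ in equal numbers. They show that these states are far from separable when $\varepsilon\ge C/\sqrt d$, and observe that they are separable when $\varepsilon\le 1/(2d)$. Their reduction turns a lower bound for testing spectra into one for testing entanglement. To know how far it can go, one has to know which spectra force entanglement.

We show that a single number controls the random case. Let
\[
 \Delta(\rho)=1-\frac{(\tr\sqrt\rho)^2}{d^2}
\]
be the infidelity between $\rho$ and the maximally mixed state. For every $\rho$, with probability $1-O(e^{-cd})$,
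\[
 \SN(U\rho U\dg)=\Theta\bigl(1+d\,\Delta(\rho)\bigr),
\]
and $U\rho U\dg$ is separable if $\Delta(\rho)\le c/d$ (Theorems~\ref{thm:random} and~\ref{thm:sep}). The constants are universal. The conclusions concern the state itself, with no added noise and no approximation, even when it is singular.

The worst case is controlled by the same quantity at all scales. Let $\lambda_i$ be the eigenvalues of $\rho$, let $H_m$ be the sum of the $m^2$ largest of the numbers $(d\sqrt{\lambda_i}-1)^2$, and put
\[
 K=1+\max_{1\le m\le d}\min\{m,\;H_m/m\}.
\]
We prove that $cK\le\max_U\SN(U\rho U\dg)\le CK\log 2K$ for every $\rho$. If all eigenvalues are at least $\delta/d^2$, the maximum is also at most $CK/\delta$ (Theorem~\ref{thm:worst}). A nearly optimal choice of $U$ places $m^2$ of the eigenvalues on a random basis of some $\CC^m\ox\CC^m$.

The table gives three examples, up to constant factors.
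\begin{center}\small
\begin{tabular}{l|c|c|c}
spectrum & typically separable if & typical $\SN$ & largest $\SN$\\ \hline
$(1\pm2\varepsilon)/d^2$, $\ \varepsilon\le\frac14$ & $\varepsilon\le c/\sqrt d$ & $1+\varepsilon^2d$ & $1+\varepsilon^2 d$\\
$p|\psi\rangle\langle\psi|+(1-p)\I/d^2$, $\ \frac4{d^2}\le p\le\frac12$ & $p\le c/d$ & $1+pd$ & $d\sqrt p$\\
flat with $r$ zeros, $\ 1\le r\le d^2/2$ & $r\le cd$ & $1+r/d$ & $\sqrt r$ to $\sqrt r\log 2r$
\end{tabular}
\end{center}
The first row shows that the restriction $\varepsilon=\Omega(1/\sqrt d)$ in~\cite{BO19} cannot be removed for the random states used there. The first two rows show that purity could not replace infidelity: at the threshold, $\tr\rho^2-1/d^2$ has order $d^{-3}$ in one and $d^{-2}$ in the other.

We record two consequences of the worst-case bound. A state is \emph{absolutely PPT} if all its unitary conjugates have positive partial transpose. It has been asked whether such states must be separable~\cite{AJR15}; we prove that their Schmidt number is at most a universal constant (Corollary~\ref{cor:appt}). We also extend the Gurvits--Barnum purity criterion to Schmidt numbers, optimally up to a logarithm (Corollary~\ref{cor:gb}). We do not determine sharp constants, and we do not know whether the logarithm is needed.

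\subsection{Previous work}

Deciding which spectra are separable for every choice of eigenvectors is Knill's \emph{separability from spectrum} problem~\cite{KW05}. It was solved for two qubits in~\cite{VAD01} and for a qubit and a qudit in~\cite{Joh13}. Hildebrand~\cite{Hil07} characterized the absolutely PPT spectra; see~\cite{Tra26} for recent work on them. Gurvits and Barnum~\cite{GB02} proved that $\tr\rho^2\le1/(d^2-1)$ implies separability, and Vidal and Tarrach~\cite{VT99} settled separability for a pure state mixed with white noise. The norms of $k$-positive maps studied in~\cite{ADMPR24} are related to the case of nearly flat spectra. We are not aware of earlier bounds on the Schmidt number that are nearly tight for general spectra.

For random eigenvectors and a fixed spectrum, the case of two qubits is studied in~\cite{Fix26}. In high dimension the closest work is that of Aubrun, Szarek and Ye~\cite{ASY14}. They located the separability threshold for random induced states at an environment dimension between $cd^3$ and $Cd^3\log^2d$. Near that threshold the spectrum is a narrow semicircle, and their proof uses this to compare the state with a Gaussian matrix. Theorem~\ref{thm:sep} needs no such comparison, and it also removes their logarithm (Remark~\ref{rem:asy}). The volume of the states of given Schmidt number was estimated in~\cite{SWZ11}, and random PPT states of Schmidt number $\Omega(d)$ appear in~\cite{HLLM18}.

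Our lower bounds use a witness built from the state itself, as in~\cite{HLLM18,BO19}. Most of the work is in the upper bounds. These start from a random sparsification of $d\sqrt\rho-\I$, in the spirit of Maurey's empirical method. Lemma~\ref{lem:split} is a tensor version of the row and column decomposition of Varopoulos~\cite{Var74}; see~\cite{HP93} for operator-valued relatives. Lemma~\ref{lem:embed} follows an argument of Rudelson~\cite{Rud99}. The identity behind Lemma~\ref{lem:face}(b) amounts to inverting an entanglement-breaking map, and inverse maps were used for separability criteria in~\cite{LACRS16}.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and collects tools. Section~\ref{sec:det} bounds the Schmidt number of an individual state. Section~\ref{sec:random} treats random eigenvectors, and Section~\ref{sec:worst} treats worst-case eigenvectors.

\section{Preliminaries}\label{sec:prelim}

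Let $\cH=\CC^d\ox\CC^d$ and $D=d^2$, with $d\ge2$. The partial traces over the first and second factors are $\tr_A$ and $\tr_B$. We write $\|X\|$ for the operator norm, $\|X\|_p$ for the Schatten norms, and $\|\cdot\|_{L^p}$ for the norms of scalar random variables. The letters $c,C$ denote positive universal constants whose values may change.

\subsection{Schmidt number}

Let $\cS_k$ be the convex cone generated by the operators $vv\dg$ with $v\in\cH$ of Schmidt rank at most $k$. For $\Lambda\ge0$, let $\SN(\Lambda)$ be the least $k\ge1$ with $\Lambda\in\cS_k$. The cone $\cS_k$ is closed, so it contains the mean of any integrable $\cS_k$-valued random variable. A Hermitian $W$ is \emph{block-positive} if $\qf xW\ge0$ for all product vectors $x$. By duality, $\Lambda\in\cS_1$ if and only if $\tr(W\Lambda)\ge0$ for all such $W$.

A vector $\psi\in\cH$ is \emph{$L$-flat} if $|\langle x|\psi\rangle|\le L/\sqrt d$ for every unit product vector $x$. Equivalently, $\|\tr_A\psi\psi\dg\|\le L^2/d$.

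\subsection{Spectral parameters}

\begin{definition}
Let $h(x)=(\sqrt x-1)^2$. For $\Lambda\ge0$ on $\cH$, let $H_m(\Lambda)$ be the sum of the $m^2$ largest eigenvalues of $h(\Lambda)$, and put
\[
 H(\Lambda)=\tr h(\Lambda),\qquad K(\Lambda)=1+\max_{1\le m\le d}\min\{m,H_m(\Lambda)/m\}.
\]
\end{definition}

For a state $\rho$ we take $\Lambda=D\rho$. Then $H=2D(1-\sqrt{1-\Delta})$, so
\begin{equation}\label{eq:HD}
 D\Delta\le H\le2D\Delta .
\end{equation}

\begin{lemma}\label{lem:shift}
If $\Lambda\ge\delta\I$ with $0<\delta\le\frac12$, then $\Lambda'=(\Lambda-\delta\I)/(1-\delta)$ satisfies $h(\Lambda')\le16h(\Lambda)$.
\end{lemma}
\begin{proof}
Corresponding eigenvalues $x,x'$ satisfy $|x'-1|\le2|x-1|$ and $\sqrt x+1\le2(\sqrt{x'}+1)$. Now use $|\sqrt x-1|=|x-1|/(\sqrt x+1)$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $0<t<1$. At most $H(\Lambda)/h(t)$ eigenvalues of $\Lambda$ are below $t$. Moreover, $\Lambda$ is a convex combination of at most $D+1$ operators, each obtained by changing every such eigenvalue to $0$ or $1$. The changes depend only on the spectrum.
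\end{lemma}
\begin{proof}
The first claim is immediate. For the second, choose $s$ uniformly in $(0,1)$, and change an eigenvalue $x<t$ to $1$ if $x>s$ and to $0$ otherwise.
\end{proof}

\subsection{Probabilistic tools}

Gaussian vectors are standard and complex, so $\E gg\dg=\I$. For independent Gaussian $g_1,\dots,g_k\in\CC^d$, let $S_k=\frac1k\sum_jg_jg_j\dg$. This operator has rank at most $k$ and mean $\I$. Wick's formula gives, for every $X$ on $\cH$,
\begin{equation}\label{eq:wick}
 \E\,(S_k\ox\I)X(S_k\ox\I)=X+\tfrac1k\,\I\ox\tr_AX .
\end{equation}

We use three standard inequalities. The Gaussian Poincar\'e inequality states that $\operatorname{Var}F(g)\le C\,\E|\nabla F(g)|^2$. If $F$ is a polynomial of degree two in $g,\bar g$ with values in a normed space, then $(\E\|F\|^4)^{1/4}\le C\,\E\|F\|$~\cite[\S3.2]{dlPG99}. The noncommutative Khintchine inequality~\cite[\S9.8]{Pis03} states that, for independent signs or Gaussians $\xi_i$ and $p\ge2$,
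\[
 \Bigl(\E\Bigl\|\sum\xi_iB_i\Bigr\|_p^p\Bigr)^{1/p}\le C\sqrt p\,\max\Bigl\{\Bigl\|\bigl(\textstyle\sum B_i\dg B_i\bigr)^{1/2}\Bigr\|_p,\ \Bigl\|\bigl(\sum B_iB_i\dg\bigr)^{1/2}\Bigr\|_p\Bigr\}.
\]

For $X$ on $\cH$, write $X^\circ=X-(\tr X/D)\I$.

\begin{lemma}\label{lem:conc}
Let $\cV$ be the unit sphere of a fixed $n$-dimensional subspace of $\cH$, or the set of unit vectors of Schmidt rank at most $k$, in which case let $n=kd$. For Hermitian $X$, Haar-random $U$ and $p\ge1$,
\[
 \Bigl\|\sup_{x\in\cV}|\qf x{UX^\circ U\dg}|\Bigr\|_{L^p}\le\frac CD\Bigl(\sqrt{n+p}\,\|X\|_2+(n+p)\|X\|\Bigr).
\]
Hence the supremum obeys the same bound, with a larger $C$, with probability at least $1-e^{-p}$.
\end{lemma}
\begin{proof}
Write $Z=UX^\circ U\dg$. For a fixed unit vector $x$, the vector $U\dg x$ has the law of $g/|g|$ with $g\in\cH$ Gaussian, and $g/|g|$ is independent of $|g|$. The inequalities of Jensen and Bernstein give
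\[
 D\,\|\qf xZ\|_{L^q}\le\|\qf g{X^\circ}\|_{L^q}\le C(\sqrt q\,\|X\|_2+q\|X\|).
\]
By polarization the same bound holds for $\langle x|Z|y\rangle$.

The set $\cV$ has a $\frac18$-net of size $e^{Cn}$; in the second case, discretize the factors of the singular value decomposition, as in~\cite{CP11}. The difference between a point of $\cV$ and its nearest net point is a sum of two multiples of points of $\cV$, each of norm at most $\frac18$. Therefore $\sup_{x,y\in\cV}|\langle x|Z|y\rangle|$ is at most twice the maximum over the net. Take $q=n+p$. The last claim is Markov's inequality.
\end{proof}

Taking $X$ of rank one and $p=d$, we see that all columns of $U$ are $C$-flat with probability at least $1-De^{-d}$. On that event,
\begin{equation}\label{eq:flat}
 \|\tr_A(UXU\dg)\|\le C\tr X/d\qquad\text{for all diagonal }X\ge0 .
\end{equation}

\section{Bounding the Schmidt number}\label{sec:det}

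Write $\Lambda=TT\dg$ with $T=\I+Y$. The columns of $\I$ are product vectors, and those of $(S_k\ox\I)Y$ have Schmidt rank at most $k$. Replacing $Y$ by $(S_k\ox\I)Y$ changes the mean of $TT\dg$ only by an operator acting on one party.

\begin{lemma}\label{lem:sketch}
Let $T=\I+Y_0+Y_1+Y_2$. Suppose that every vector in $\ran Y_0$ has Schmidt rank at most $\ell$, and that $\|\tr_AY_1Y_1\dg\|\le\theta$ and $\|\tr_BY_2Y_2\dg\|\le\theta$. Then for all $k\ge1$,
\[
 TT\dg+(2\theta/k)\I\in\cS_{1+\ell+2k}.
\]
If $Y_0=Y_2=0$, then $TT\dg+(\theta/k)\I\in\cS_{1+k}$.
\end{lemma}
\begin{proof}
Let $S,S'$ be independent copies of $S_k$, and let $\widehat T=\I+Y_0+(S\ox\I)Y_1+(\I\ox S')Y_2$. In a product basis the columns of $\widehat T$ have Schmidt rank at most $1+\ell+2k$, or $1+k$ in the special case. By~\eqref{eq:wick},
\[
 \E\,\widehat T\widehat T\dg=TT\dg+\tfrac1k\,\I\ox\tr_AY_1Y_1\dg+\tfrac1k\tr_BY_2Y_2\dg\ox\I .
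\]
Each of the last two terms can be raised to $(\theta/k)\I$ by adding a separable operator.
\end{proof}

\begin{theorem}\label{thm:det}
If $\Lambda\ge\delta\I$ with $0<\delta\le\frac12$, then $\SN(\Lambda)\le1+\lceil16\|\tr_Ah(\Lambda)\|/\delta\rceil$.
\end{theorem}
\begin{proof}
We may assume $\Lambda\ne\I$. Let $\Lambda'$ be as in Lemma~\ref{lem:shift}, so that $\Lambda$ is a multiple of $\Lambda'+\frac{\delta}{1-\delta}\I$. Apply the special case of Lemma~\ref{lem:sketch} with $T=\sqrt{\Lambda'}$, $\theta=16\|\tr_Ah(\Lambda)\|$ and $k=\lceil\theta/\delta\rceil$.
\end{proof}

For example, when $\varepsilon^2\le1/(128d)$, \emph{every} state with eigenvalues $(1\pm2\varepsilon)/d^2$ has Schmidt number at most two.

\subsection{Small eigenvalues}

If $\Lambda$ is singular, every vector in a decomposition must be exactly orthogonal to its kernel. We arrange this by subtracting a correction of low Schmidt rank from each vector, and we compensate for the covariance of the correction in advance.

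\begin{proposition}\label{prop:kernel}
There is a universal $\varepsilon_0>0$ with the following property. Let $\Lambda\ge0$, and let $N$ be its spectral projection for the eigenvalues below $\frac12$. Let $Q$ be a projection on $\CC^d$ of rank at most $k$, and put $\Omega=S_k\ox Q^\perp+\I\ox Q$. Suppose that
\begin{equation}\label{eq:hyp}
 \|Q^\perp(\tr_AN)Q^\perp\|\le\varepsilon_0k,\qquad \E\|N\Omega N-N\|^4\le\varepsilon_0^4 .
\end{equation}
Then $\SN(\Lambda)\le\SN(\Lambda')+6k$ for some $\Lambda'\ge\frac13\I$ with $h(\Lambda')\le16h(\Lambda)$.
\end{proposition}

Every vector in $\ran\Omega$ has Schmidt rank at most $2k$. Call a Hermitian $X$ \emph{$t$-small} if both $t\I+X$ and $t\I-X$ lie in $\cS_{4k}$.

\begin{lemma}\label{lem:small}
Let $\Omega'$ have the same law as $\Omega$, with any dependence between them. Let $F,F'$ be random operators and $\alpha,\alpha'$ nonnegative random variables with $FF\dg\le\alpha^2\Omega$ and $F'{F'}\dg\le{\alpha'}^2\Omega'$. Then $\E[F{F'}\dg+F'F\dg]$ is $3\|\alpha\|_{L^4}\|\alpha'\|_{L^4}$-small.
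\end{lemma}
\begin{proof}
By homogeneity we may assume that both norms equal $1$. The operator
\[
 \alpha^2\Omega+{\alpha'}^2\Omega'\pm(F{F'}\dg+F'F\dg)
\]
is the sum of $(F\pm F')(F\pm F')\dg$, $\alpha^2\Omega-FF\dg$ and ${\alpha'}^2\Omega'-F'{F'}\dg$. These are positive and supported on $\ran\Omega+\ran\Omega'$, so they lie in $\cS_{4k}$.

For a unit vector $u$ we have $\E\qf u{S_k}^2\le2$, so $\|\E\,\alpha^2S_k\|\le\sqrt2$ by Cauchy--Schwarz. Since $\E\,\alpha^2\Omega=\E[\alpha^2S_k]\ox Q^\perp+\E[\alpha^2]\,\I\ox Q$, the operator $\sqrt2\,\I-\E\,\alpha^2\Omega$ is separable. The same holds for $\alpha'$ and $\Omega'$. Take expectations and add these two operators.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Let $\Lambda^+$ be $\Lambda$ with its eigenvalues below $\frac12$ changed to $1$, and let $\Lambda'=\frac43(\Lambda^+-\frac14\I)$. Then $\Lambda'\ge\frac13\I$, and $h(\Lambda')\le16h(\Lambda)$ by Lemma~\ref{lem:shift}. The conditions~\eqref{eq:hyp} pass to subprojections of $N$. By Lemma~\ref{lem:round} with $t=\frac12$, it is therefore enough to bound $\SN(\Lambda)$ when $\Lambda N=0$ and $\Lambda^+=\Lambda+N$.

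Let $\zeta=\|N\Omega N-N\|$, let $\cG$ be the event $\zeta\le\frac12$, and let $q=\Pr[\cG^c]\le16\varepsilon_0^4$. Define
\[
 J=\Omega N(N\Omega N)^{-1}\ \text{ on }\cG,\qquad J=0\ \text{ off }\cG,
\]
where the inverse is taken on $\ran N$. Then $JN=J$, and $NJ=N$ on $\cG$. Put
\[
 M=\E\bigl[(N-J)(N-J)\dg\bigm|\cG\bigr],\qquad \Sigma=\Lambda+N-M .
\]
Since $NM=0$, we have $J(\Lambda-M)=0$. Consequently
\[
 \E\bigl[(\I-J)\Sigma(\I-J)\dg\bigm|\cG\bigr]=(\Lambda-M)+M=\Lambda .
\]
The map $\I-J$ raises Schmidt rank by at most $2k$, and $\Sigma=\frac34\Lambda'+(\frac14\I-M)$. So it remains to show that $M$ is $\frac14$-small.

Write $J=R+Z$ with $R=\Omega N$. Since $\E R=N$,
\[
 (1-q)M=(\E RR\dg-N)-qN+\E\bigl[RZ\dg+ZR\dg+ZZ\dg-Z-Z\dg\bigr].
\]
By~\eqref{eq:wick} the first term equals $\frac1k\I\ox Q^\perp(\tr_AN)Q^\perp$, which is $\varepsilon_0$-small.

For any $G$, the operator $F=\Omega NG$ satisfies $FF\dg\le\|G\dg N\Omega NG\|\,\Omega$. This gives
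\[
 RR\dg\le(1+\zeta)\Omega,\qquad ZZ\dg\le6\zeta^2\Omega .
\]
For the second bound we used $(1-x)^2/x\le2\zeta^2$ for $|x-1|\le\zeta$ on $\cG$, and $1+\zeta\le6\zeta^2$ off $\cG$. If $R'$ is an independent copy of $R$, then $N=\E R{R'}\dg$ and $\E Z=\E Z{R'}\dg$. Lemma~\ref{lem:small} now shows that $N$ is $C$-small and that the final expectation is $C\varepsilon_0$-small. Hence $M$ is $C\varepsilon_0$-small, and we choose $\varepsilon_0$ accordingly.
\end{proof}

\section{Random eigenvectors}\label{sec:random}

In this section $\rho$ is any state on $\cH$, which we take to be diagonal, and $U$ is Haar-random. We write $\Delta=\Delta(\rho)$, $\Lambda=D\,U\rho U\dg$ and $H=H(\Lambda)$.

\begin{theorem}\label{thm:random}
For every $\rho$, with probability at least $1-Ce^{-cd}$,
\[
 c(1+d\Delta)\le\SN(U\rho U\dg)\le C(1+d\Delta).
\]
The lower bound alone holds with probability at least $1-e^{-d}$.
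\end{theorem}
\begin{proof}
By~\eqref{eq:HD} we may replace $d\Delta$ by $H/d$.

For the lower bound, let $X=(\sqrt\Lambda-\I)(\sqrt\Lambda+\I)^{-1}$. Then $\|X\|\le1$ and $\|X\|_2^2\le H$. Since $\tr\Lambda=D$, we also have $\tr(\Lambda X^\circ)=\tr((\Lambda-\I)X)=H$. Let $k=\lfloor c_1H/d\rfloor$ for a small constant $c_1$; if $k=0$ there is nothing to prove. By Lemma~\ref{lem:conc}, with probability at least $1-e^{-d}$, every state $\sigma\in\cS_k$ satisfies
\[
 D\tr(\sigma X^\circ)\le C(\sqrt{kdH}+kd)<H .
\]
On that event $\SN(\Lambda)>k$.

For the upper bound, let $k=\lceil C_1(1+H/d)\rceil$ for a large constant $C_1$. We may assume $4\le k\le d$. We apply Proposition~\ref{prop:kernel} with $Q=0$. The projection $N$ has rank $r\le12H$, so~\eqref{eq:flat} gives $\|\tr_AN\|\le CH/d\le\varepsilon_0k$.

For the second condition, let $\zeta=\|N(S_k\ox\I)N-N\|$. Standard Gaussian estimates show that $\|S_k\|$ has $L^d$ norm at most $Cd/k$, and that $\tr S_k/d-1$ has $L^d$ norm at most $C/\sqrt k$. Also $\|S_k\ox\I\|_2\le\sqrt{kd}\,\|S_k\|$. Condition on $S_k$ and apply Lemma~\ref{lem:conc} to $U\dg$ and $S_k\ox\I$, with $n=r$ and $p=d$. With respect to $U$ and $S_k$ jointly, we get
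\[
 \|\zeta\|_{L^d}\le C\sqrt{\frac{r+d}{kd}}\le\frac{C}{\sqrt{C_1}} .
\]
By Markov's inequality, $\E[\zeta^d\mid U]\le\varepsilon_0^d$ with probability at least $1-e^{-d}$. Thus~\eqref{eq:hyp} holds.

Finally, the operator $\Lambda'$ of Proposition~\ref{prop:kernel} has $\|\tr_Ah(\Lambda')\|\le CH/d$ by~\eqref{eq:flat}. Theorem~\ref{thm:det} gives $\SN(\Lambda')\le2+CH/d$.
\end{proof}

\subsection{The separability threshold}

Theorem~\ref{thm:random} shows that $U\rho U\dg$ is typically entangled if $\Delta\ge C/d$. For smaller $\Delta$ it only bounds the Schmidt number by a constant. Reaching Schmidt number one takes a different argument.

\begin{theorem}\label{thm:sep}
For every $\rho$ with $\Delta\le c/d$, the state $U\rho U\dg$ is separable with probability at least $1-Ce^{-cd}$.
\end{theorem}

For $a\in\CC^d$, let $V_a:\CC^d\to\cH$ be the map $b\mapsto a\ox b$. For an operator $W$ on $\cH$, a vector $\psi\in\cH$ and a map $\Gamma:\CC^r\to\cH$, write
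\[
 W[u,v]=V_u\dg WV_v,\qquad W[a]=W[a,a],\qquad\psi[a]=V_a\dg\psi,\qquad\Gamma[a]=V_a\dg\Gamma .
\]
In probabilities and expectations, $a,u,v$ are Gaussian vectors in $\CC^d$.

\begin{definition}
A projection $N=\Gamma\Gamma\dg$, with $\Gamma$ an isometry, is \emph{$(L,\eta)$-regular} if:
\begin{enumerate}
\item[(i)] $\qf xN\le L^2/d$ for all unit product vectors $x$;
\item[(ii)] the event $\cB$ that $\Gamma[a]\dg\Gamma[a]$ has an eigenvalue below $\frac12$ has probability at most $d^{-4}$;
\item[(iii)] $\|\tr_AN\|\le\eta^2$.
\end{enumerate}
\end{definition}

The case $N=0$ is allowed. Fix a smooth $f:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $f(0)=1$. Given $N$, put
\[
 \Pi=\I-N,\qquad\Psi=\Pi\,\E\bigl[aa\dg\ox f(N[a])\bigr]\,\Pi .
\]
The main step is a deterministic statement about witnesses restricted to $\ran\Pi$.

\begin{lemma}\label{lem:face}
Let $N$ be $(L,\eta)$-regular, with $\eta\le c$ and $d\ge C$. Then $\Psi\ge\Pi/2$. Moreover, for every block-positive $W_0$, the operator $W=\Pi W_0\Pi$ satisfies:
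\begin{enumerate}
\item[(a)] $\tr W\ge0$;
\item[(b)] $|\tr(WX)|\le Cd\max_x|\qf xX|\cdot\tr W$ for all Hermitian $X$, the maximum being over unit product vectors;
\item[(c)] $\qf{\Psi\psi}W\ge-C_L\tr W/d$ for all $L$-flat $\psi\in\ran\Pi$, where $C_L$ depends only on $L$.
\end{enumerate}
\end{lemma}

We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $L$ be a large universal constant, and then let $\eta$ be a small one. We may assume that $d$ is large and, by~\eqref{eq:HD}, that $H\le\eta^6d$. Apply Lemma~\ref{lem:round} with $t=1-\eta$. By a union bound it suffices to treat one of the resulting operators. It has the form
\[
 \widetilde\Lambda=\Pi+X+\sum_i\beta_i\varphi_i\varphi_i\dg .
\]
Here $N=\I-\Pi$ projects onto the kernel, and $X$ collects the eigenvalues of $\widetilde\Lambda-\Pi$ that lie in $[-\eta,\eta]$. The $\beta_i>\eta$ are the remaining ones, with unit eigenvectors $\varphi_i$. From the definition of $h$,
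\[
 r:=\tr N\le4H/\eta^2\le4\eta^4d,\qquad\|X\|_2^2\le9H\le\eta^2d,\qquad\sum_i\beta_i\le9H/\eta\le\eta d .
\]
Each of the next three statements fails with probability at most $Ce^{-cd}$.

First, $N$ is $(L,\eta)$-regular. Condition (i) follows from Lemma~\ref{lem:conc}, since $r\le d$, and (iii) follows from~\eqref{eq:flat}. For (ii), fix $a$ and apply Lemma~\ref{lem:conc} to $U\dg$ and $aa\dg\ox\I$, with $n=r$ and $p=\eta d$. With probability at least $1-e^{-\eta d}$, it gives $\Gamma[a]\dg\Gamma[a]\ge(1-C\sqrt\eta)|a|^2/d$. A Gaussian $a$ has $|a|^2\ge3d/4$ except with exponentially small probability. Fubini's theorem and Markov's inequality now give (ii).

Second, $|\qf x{X^\circ}|\le C\eta/d$ for all unit product vectors $x$, by Lemma~\ref{lem:conc}.

Third, all the vectors $\Psi^{-1}\varphi_i$ are $L$-flat, where the inverse is taken on $\ran\Pi$. Indeed, condition on a regular $N$. This fixes $\Psi^{-1}$, which has norm at most $2$, and $\varphi_i$ is uniform on the unit sphere of $\ran\Pi$. For a fixed unit $x$, we thus have $|\langle x|\Psi^{-1}\varphi_i\rangle|>L/(2\sqrt d)$ with probability at most $e^{-cL^2d}$. Take a union bound over $i$ and over the net from the proof of Lemma~\ref{lem:conc}.

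When all three hold, Lemma~\ref{lem:face} shows that every block-positive $W_0$ satisfies
\[
 \tr(W_0\widetilde\Lambda)=\Bigl(1+\frac{\tr X}D\Bigr)\tr W+\tr(WX^\circ)+\sum_i\beta_i\qf{\varphi_i}W\ge(1-C\eta-C_L\eta)\tr W\ge0 .
\]
Hence $\widetilde\Lambda$ is separable.
\end{proof}

It remains to prove the lemma.

\begin{proof}[Proof of Lemma~\ref{lem:face}]
Let $Q_a$ be the projection onto $\ran\Gamma[a]$, and let $P_a=\I-Q_a$. Then $a\ox b\in\ran\Pi$ for all $b\in\ran P_a$, so
\begin{equation}\label{eq:pos}
 P_aW[a]P_a\ge0 .
\end{equation}
Off $\cB$, we have $f(N[a])=P_a$ and $Q_a\le2\Gamma[a]\Gamma[a]\dg$.

For a unit vector $\varphi\in\ran\Pi$, equation~\eqref{eq:wick} with $k=1$ gives $\E|\Gamma[a]\dg\varphi[a]|^2=\qf\varphi{\I\ox\tr_AN}\le\eta^2$. Also $\E|\varphi[a]|^2=1$ and $\E|\varphi[a]|^4\le2$. Therefore $\qf\varphi\Psi\ge1-2\eta^2-2d^{-2}\ge\frac12$.

\medskip\noindent\emph{Part (a).}
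Let $\omega=\E\|W[a]\|_1$. Then $\|\tr_AW\|_1\le\omega$, because $\E W[a]=\tr_AW$. By moment equivalence and polarization, $\|W[a]\|_1$ and $\|W[u,v]\|_1$ have $L^4$ norm at most $C\omega$ when $u,v$ are independent.

We decouple. Write $a=(z+u+v)/\sqrt3$ with $z,u,v$ independent Gaussians. Then
\[
 3^{3/2}\,\E[z_i\bar u_jv_l\mid a]=a_i\bar a_ja_l-\delta_{ij}a_l-\delta_{jl}a_i ,
\]
and hence
\[
 3^{3/2}\,\E\bigl[\Gamma[z]\dg W[u,v]\bigm|a\bigr]=\Gamma[a]\dg W[a]-\Gamma\dg WV_a-\Gamma[a]\dg\tr_AW .
\]
The middle term vanishes, since $\Gamma\dg\Pi=0$. For a unit vector $b$, condition (iii) gives $\E|\Gamma[z]\dg b|^2=\qf b{\tr_AN}\le\eta^2$. By the singular value decomposition, $\E\|\Gamma[z]\dg M\|_1\le\eta\|M\|_1$ for every fixed matrix $M$. It follows that $\E\|\Gamma[a]\dg W[a]\|_1\le C\eta\omega$. Using Cauchy--Schwarz on $\cB$, we obtain
\[
 \gamma:=\E\|Q_aW[a]\|_1\le C(\eta+d^{-2})\,\omega\le\omega/6 .
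\]
By~\eqref{eq:pos}, $\omega\le\E\tr(P_aW[a])+2\gamma\le\tr W+3\gamma$. Thus
\begin{equation}\label{eq:omega}
 0\le\omega\le2\tr W .
\end{equation}

\medskip\noindent\emph{Part (b).}
Wick's formula gives $\tr(WX)=\E\tr\bigl(W[a](X[a]-\E X[a])\bigr)$. Since $\|X[a]\|\le|a|^2\max_x|\qf xX|$, the claim follows from H\"older's inequality and~\eqref{eq:omega}.

\medskip\noindent\emph{Part (c).}
Here constants may depend on $L$. Let $w(a)=f(N[a])\,\psi[a]$ and $\varphi=\E[a\ox w(a)]$, so that $\Pi\varphi=\Psi\psi$. Off $\cB$ we have $w\in\ran P_a$, and always $|w|\le L|a|/\sqrt d$. By~\eqref{eq:pos},
\begin{equation}\label{eq:wpos}
 \E\qf w{W[a]}\ge-C\omega d^{-2}.
\end{equation}
We will show that the left side is within $C\omega/d$ of $\qf\varphi W$.

Let $\partial_u=\sum_iu_i\,\partial/\partial a_i$ and $\bar\partial_v=\sum_j\bar v_j\,\partial/\partial\bar a_j$. Two Gaussian integrations by parts give, for independent $a,u,v$,
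\begin{equation}\label{eq:ibp}
 \E\qf w{W[a]}=\tr\bigl(\tr_AW\cdot\E ww\dg\bigr)+\E\tr\bigl(W[u,v]\,\partial_u\bar\partial_v(ww\dg)\bigr),
\end{equation}
where
\[
 \partial_u\bar\partial_v(ww\dg)=(\bar\partial_vw)(\bar\partial_uw)\dg+(\partial_uw)(\partial_vw)\dg+(\partial_u\bar\partial_vw)w\dg+w(\bar\partial_u\partial_vw)\dg .
\]
Since $w(e^{it}a)=e^{-it}w(a)$, we have $\E_aw=\E_a\partial_uw=0$. Integration by parts also gives $\E_a\bar\partial_vw=\varphi[v]$. So $\E_a\partial_u\bar\partial_v(ww\dg)$ equals $\varphi[v]\varphi[u]\dg$ plus four cross-covariance matrices, which we now bound.

The real-linear maps $a\mapsto\Gamma[a]$ and $a\mapsto\psi[a]$ have norm at most $L/\sqrt d$, by (i) and flatness. On Hermitian matrices with the operator norm, the $j$th derivative of $M\mapsto f(M)=\int\hat f(t)e^{itM}dt$ has norm at most $\int|t|^j|\hat f(t)|\,dt$, by Duhamel's formula. Since $N[a]=\Gamma[a]\Gamma[a]\dg$, the chain rule bounds the derivative of $w$ in directions $y_1,\dots,y_j$, for $j\le3$, by
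\[
 C\bigl(1+|a|/\sqrt d\bigr)^4\prod_{i\le j}\bigl(|y_i|/\sqrt d\bigr).
\]
Fix $u,v$ and apply the Poincar\'e inequality to inner products with a fixed unit vector. The covariance matrix of $w$ has norm at most $C/d$. Those of $\partial_uw$ and $\bar\partial_uw$ have norm at most $C|u|^2/d^2$, and that of $\partial_u\bar\partial_vw$ has norm at most $C|u|^2|v|^2/d^3$. By Cauchy--Schwarz, each of the four cross-covariances has norm at most $C|u||v|/d^2$.

Substituting these bounds into~\eqref{eq:ibp} gives
\[
 \E\qf w{W[a]}=\E\,\varphi[u]\dg W[u,v]\varphi[v]+O(\omega/d)=\qf\varphi W+O(\omega/d).
\]
Since $\qf\varphi W=\qf{\Psi\psi}W$, the claim follows from~\eqref{eq:wpos} and~\eqref{eq:omega}.
\end{proof}

\begin{remark}\label{rem:asy}
A random induced state with environment dimension $s$ has a unitarily invariant law. It satisfies $\Delta\le D\tr\rho^2-1$, and the right side has mean $(D^2-1)/(Ds+1)\le d^2/s$. For $s\ge Cd^3$ and large $d$, Theorem~\ref{thm:sep} shows that it is separable with probability at least $\frac23$. So the threshold of~\cite[Theorem~2.3]{ASY14} is $\Theta(d^3)$.
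\end{remark}

\section{Worst-case eigenvectors}\label{sec:worst}

\begin{theorem}\label{thm:worst}
Let $\Lambda\ge0$ be an operator on $\cH$, and let $K=K(\Lambda)$.
\begin{enumerate}
\item[(a)] If $\Lambda\ge\delta\I$ with $0<\delta\le1$, then $\SN(\Lambda)\le CK/\delta$.
\item[(b)] In all cases, $\SN(\Lambda)\le CK\log2K$.
\item[(c)] If $\tr\Lambda=D$, then $\SN(U\Lambda U\dg)\ge cK$ for some unitary $U$.
\end{enumerate}
\end{theorem}

Without flat eigenvectors, both partial traces of $h(\Lambda)$ may be large. The first of the next two lemmas divides the sparsification between the parties. The second verifies the conditions of Proposition~\ref{prop:kernel} for an arbitrary projection.

\begin{lemma}\label{lem:split}
Let $Y$ be an operator on $\cH$ and let $\kappa\ge1$. Suppose that $\|(P\ox Q)Y\|_2^2\le\kappa m$ whenever $P,Q$ are projections of the same rank $m>\kappa$. Then $Y=Y_0+Y_1+Y_2$ as in Lemma~\ref{lem:sketch}, with $\ell\le2\kappa$ and $\theta=16\kappa$.
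\end{lemma}

\begin{lemma}\label{lem:embed}
For every projection $N$ on $\cH$ of rank $r\ge1$, the conditions~\eqref{eq:hyp} hold for some $k\le C\sqrt r\log2r$ and some $Q$ of rank at most $k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
For (a), we may assume $\delta\le\frac12$. Let $Y=\sqrt{\Lambda'}-\I$, with $\Lambda'$ as in Lemma~\ref{lem:shift}. If $P,Q$ have rank $m>K$, then
\[
 \|(P\ox Q)Y\|_2^2\le16H_m(\Lambda)\le16Km .
\]
Apply Lemma~\ref{lem:split} with $\kappa=16K$, and then Lemma~\ref{lem:sketch} with $k=\lceil2\theta/\delta\rceil$.

For (b), let $r$ be the number of eigenvalues below $\frac12$. By (a) we may assume $r\ge1$. Each of these eigenvalues has $h\ge\frac1{12}$, so taking $m=\lfloor\sqrt r\rfloor$ shows that $K\ge\sqrt r/12$. Proposition~\ref{prop:kernel} and Lemma~\ref{lem:embed} give $\SN(\Lambda)\le\SN(\Lambda')+CK\log2K$, where $\Lambda'\ge\frac13\I$ and $K(\Lambda')\le16K$. Now apply (a) to $\Lambda'$.

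For (c), fix $2\le m\le d$. It suffices to reach Schmidt number $c\min\{m,H_m/m\}$. Let $\Lambda_i$ be the eigenvalues, and let $y_i=\sqrt{\Lambda_i}-1$. Let $I_1$ index the $\lfloor m^2/2\rfloor$ largest values of $y_i^2$, and let the disjoint set $I_2$ index the $\lceil m^2/2\rceil$ smallest. The averages $s_1,s_2$ of $y_i^2$ over these sets satisfy $s_1\ge H_m/m^2$ and $s_2\le H/D$.

If $s_1\le100H/D$, then $H_m/m\le100H/d$, and a Haar-random $U$ works by Theorem~\ref{thm:random}. Otherwise, let $\sigma^2$ be the variance of $y_i$ over $I=I_1\cup I_2$. Each part contains at least a third of $I$, so the triangle inequality gives $\sqrt{s_1}-\sqrt{s_2}\le2\sqrt3\,\sigma$. Hence $\sigma^2\ge s_1/15$. The average of $\Lambda_i$ over $I$ is at most $2+2s_1$. A state on $\CC^m\ox\CC^m$ with spectrum proportional to $(\Lambda_i)_{i\in I}$ therefore has infidelity
\[
 \frac{\sigma^2}{m^{-2}\sum_{i\in I}\Lambda_i}\ge\frac{\min\{1,s_1\}}{60}.
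\]
By Theorem~\ref{thm:random} in dimension $m$, some eigenbasis gives it Schmidt number at least $c\min\{m,H_m/m\}$. Use this basis on a subspace $\CC^m\ox\CC^m\subseteq\cH$, and put the other eigenvalues on the orthogonal complement. Compression to $\CC^m\ox\CC^m$ is local, so it cannot increase the Schmidt number.
\end{proof}

We now prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Maximize $\|(P\ox Q)Y\|_2^2-\kappa m$ over pairs of projections of equal rank $m\ge0$. By hypothesis, some maximizer $(P_*,Q_*)$ has rank at most $\kappa$. Let $Y'=(P_*^\perp\ox Q_*^\perp)Y$ and $Y_0=Y-Y'$. Vectors in $\ran Y_0$ have Schmidt rank at most $2\kappa$. If $P\le P_*^\perp$ and $Q\le Q_*^\perp$ have any common rank $m$, then comparison with the pair $(P_*+P,Q_*+Q)$ gives
\begin{equation}\label{eq:density}
 \|(P\ox Q)Y'\|_2^2\le\kappa m .
\end{equation}

Regard $Y'$ as a tensor in $\ran P_*^\perp\ox\ran Q_*^\perp\ox\cH^*$. A tensor $Z$ in this space can be flattened into a matrix with rows indexed by the first factor, or by the second. The two matrices have operator norms $\|\tr_BZZ\dg\|^{1/2}$ and $\|\tr_AZZ\dg\|^{1/2}$. Let $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\ge\beta_2\ge\cdots$ be their singular values, padded with zeros. The Minkowski sum of the two operator-norm unit balls has support function $\sum_i(\alpha_i+\beta_i)$. So it suffices to prove that
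\[
 |\langle Y',Z\rangle|\le4\sqrt\kappa\sum_i(\alpha_i+\beta_i)\qquad\text{for all }Z .
\]

Let $P_j$ and $Q_j$ project onto the first $2^j$ vectors of the two left singular bases, or onto all of them if there are fewer. Put $P_{-1}=Q_{-1}=0$. Then $Z=\sum_{j\ge0}Z_j$, where $Z_j=(P_j\ox Q_j-P_{j-1}\ox Q_{j-1})Z$. The projection defining $Z_j$ is at most $(P_j-P_{j-1})\ox\I+\I\ox(Q_j-Q_{j-1})$. With $n_j=\lceil2^{j-1}\rceil$, this gives $\|Z_j\|_2\le2^{j/2}(\alpha_{n_j}+\beta_{n_j})$. By~\eqref{eq:density} and monotonicity of the singular values,
\[
 |\langle Y',Z\rangle|\le\sqrt\kappa\sum_{j\ge0}2^j(\alpha_{n_j}+\beta_{n_j})\le4\sqrt\kappa\sum_i(\alpha_i+\beta_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $p=4+\log r$, $\theta=1+\sqrt r/p$ and $k=\lceil C_1p^2\theta\rceil$, for a large constant $C_1$. Then $k=O(\sqrt r\log2r)$. Let $Q$ be the spectral projection of $\tr_AN$ for the eigenvalues above $\theta$. Its rank is at most $r/\theta\le k$, and the first condition in~\eqref{eq:hyp} holds.

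Write $N=\Gamma\Gamma\dg$ with $\Gamma:\CC^r\to\cH$ an isometry, and let $B_i=Q^\perp\Gamma[e_i]$. Then $\sum B_i\dg B_i\le\I$ and $\sum B_iB_i\dg\le\theta\I$, and both sums have trace at most $r$. With $G_j=Q^\perp\Gamma[g_j]$, we have
\[
 \zeta:=\|N\Omega N-N\|=\frac1k\Bigl\|\sum_{j\le k}\bigl(G_j\dg G_j-\E G_j\dg G_j\bigr)\Bigr\| .
\]
Since $r^{1/p}\le e$, the Khintchine inequality with exponent $2p$ bounds the $L^p$ norm of $\|G_j\|^2$ by $Cp\theta$. So $\mu=\max_j\|G_j\|^2$ has $\|\mu\|_{L^p}\le Ck^{1/p}p\theta$. Moreover $\|\sum_j(G_j\dg G_j)^2\|\le\mu k(1+\zeta)$. Symmetrization, the Khintchine inequality for $r\times r$ matrices, and Cauchy--Schwarz now give
\[
 \|\zeta\|_{L^p}^2\le\frac{Cp}k\,\|\mu\|_{L^p}\bigl(1+\|\zeta\|_{L^p}\bigr)\le CC_1^{-3/4}\bigl(1+\|\zeta\|_{L^p}\bigr),
\]
where we used $k^{1/p}\le CC_1^{1/4}$. For large $C_1$ this implies $\|\zeta\|_{L^4}\le\varepsilon_0$.
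\end{proof}

\subsection{Two consequences}

\begin{corollary}\label{cor:appt}
There is a universal constant $C$ such that, for every $d$, every absolutely PPT state on $\CC^d\ox\CC^d$ has Schmidt number at most $C$.
\end{corollary}
\begin{proof}
Let $\rho$ be absolutely PPT and let $2\le m\le d$. The swap operator on $\CC^m\ox\CC^m$, extended by zero, is the partial transpose of a positive operator. It therefore has nonnegative expectation in every unitary conjugate of $\rho$. As in~\cite{Hil07}, this means that the $\binom m2$ largest eigenvalues of $\rho$ have sum at most that of the $\binom{m+1}2$ smallest.

Let $\mu$ be the $\binom{d+1}2$th smallest eigenvalue. The case $m=d$ shows that $\mu>0$. Put $\Lambda=\rho/\mu$. Its $\binom m2$ largest eigenvalues are at least $1$, and its $\binom{m+1}2$ smallest are at most $1$. The inequality above says that $|\Lambda_i-1|$ sums to at most $m$ over these two groups. In particular, the $\binom m2$ largest values of $|\Lambda_i-1|$ sum to at most $m$. Since $h(x)\le|x-1|$ and $m^2\le4\binom m2$, we get $H_m(\Lambda)\le4m$. Thus $K(\Lambda)\le5$, and Theorem~\ref{thm:worst}(b) applies.
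\end{proof}

\begin{corollary}\label{cor:gb}
Let $k$ be an integer with $1\le k\le d/2$. Every state with $\tr\rho^2\le1/(d^2-k^2)$ has Schmidt number $O(k\log2k)$, and some such state has Schmidt number $\Omega(k)$.
\end{corollary}
\begin{proof}
For $\Lambda=D\rho$ we have $H_m\le\|\Lambda-\I\|_2^2\le\frac43k^2$ for all $m$, so $K\le1+2k$. Conversely, a normalized projection of rank $d^2-k^2$ has purity $1/(d^2-k^2)$ and $H_k\ge k^2$, so it has $K\ge k$. Apply Theorem~\ref{thm:worst}.
\end{proof}

\begin{thebibliography}{ADMPR24}\small

\bibitem[AJR15]{AJR15} S.~Arunachalam, N.~Johnston, V.~Russo. Is absolute separability determined by the partial transpose? \emph{Quantum Inf. Comput.} 15, 2015.

\bibitem[ADMPR24]{ADMPR24} G.~Aubrun, K.~Davidson, A.~M\"uller-Hermes, V.~Paulsen, M.~Rahaman. Completely bounded norms of $k$-positive maps. \emph{J. London Math. Soc.} 109, 2024.

\bibitem[ASY14]{ASY14} G.~Aubrun, S.~Szarek, D.~Ye. Entanglement thresholds for random induced states. \emph{Comm. Pure Appl. Math.} 67, 2014.

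\bibitem[BO19]{BO19} C.~B\u{a}descu, R.~O'Donnell. Lower bounds for testing complete positivity and quantum separability. arXiv:1905.01542.

\bibitem[CP11]{CP11} E.~Cand\`es, Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory} 57, 2011.

\bibitem[dlPG99]{dlPG99} V.~de la Pe\~na, E.~Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem[GB02]{GB02} L.~Gurvits, H.~Barnum. Largest separable balls around the maximally mixed bipartite quantum state. \emph{Phys. Rev. A} 66, 2002.

\bibitem[HP93]{HP93} U.~Haagerup, G.~Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71, 1993.

\bibitem[Hil07]{Hil07} R.~Hildebrand. Positive partial transpose from spectra. \emph{Phys. Rev. A} 76, 2007.

\bibitem[HLLM18]{HLLM18} M.~Huber, L.~Lami, C.~Lancien, A.~M\"uller-Hermes. High-dimensional entanglement in states with positive partial transposition. \emph{Phys. Rev. Lett.} 121, 2018.

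\bibitem[Joh13]{Joh13} N.~Johnston. Separability from spectrum for qubit-qudit states. \emph{Phys. Rev. A} 88, 2013.

\bibitem[KW05]{KW05} O.~Kr\"uger, R.~F.~Werner. Some open problems in quantum information theory, Problem~15. arXiv:quant-ph/0504166.

\bibitem[LACRS16]{LACRS16} M.~Lewenstein, R.~Augusiak, D.~Chru\'sci\'nski, S.~Rana, J.~Samsonowicz. Sufficient separability criteria and linear maps. \emph{Phys. Rev. A} 93, 2016.

\bibitem[Pis03]{Pis03} G.~Pisier. \emph{Introduction to Operator Space Theory}. Cambridge University Press, 2003.

\bibitem[Rud99]{Rud99} M.~Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164, 1999.

\bibitem[Sep26]{Fix26} Separability probability of two-qubit states with a fixed spectrum. arXiv:2612.49649.

\bibitem[SW\.Z11]{SWZ11} S.~Szarek, E.~Werner, K.~\.Zyczkowski. How often is a random quantum state $k$-entangled? \emph{J. Phys. A} 44, 2011.

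\bibitem[TH00]{TH00} B.~Terhal, P.~Horodecki. Schmidt number for density matrices. \emph{Phys. Rev. A} 61, 2000.

\bibitem[Tra26]{Tra26} A.~T.~Tran. Purity maxima, absolute separability, and spectral volumes of absolutely PPT states. arXiv:2611.01492.

\bibitem[Var74]{Var74} N.~Varopoulos. On an inequality of von Neumann and an application of the metric theory of tensor products to operators theory. \emph{J. Funct. Anal.} 16, 1974.

\bibitem[VAD01]{VAD01} F.~Verstraete, K.~Audenaert, B.~De Moor. Maximally entangled mixed states of two qubits. \emph{Phys. Rev. A} 64, 2001.

\bibitem[VT99]{VT99} G.~Vidal, R.~Tarrach. Robustness of entanglement. \emph{Phys. Rev. A} 59, 1999.

\end{thebibliography}

\end{document}
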